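# Distributionally Robust Learning with Smooth Losses: Subgradient Complexity Below the Weakly Convex Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean–semideviation risk is non-smooth even when the loss is smooth. We ask whether a method that sees only values and subgradients of the risk can profit from smoothness of the loss. It can: $\mathcal O(\varepsilon^{-3})$ evaluations bring the gradient norm of the Moreau envelope to $\varepsilon$ in any dimension, whereas weakly convex losses require $\Omega(\varepsilon^{-4})$. The bound holds for every closed convex subset of the mean–semideviation ambiguity set. Over this class it is optimal for deterministic methods up to a factor $\sqrt{\log(1/\varepsilon)}$. For the mean–semideviation risk itself, randomizing the threshold in the subgradient formula lowers the count to $\mathcal O(\varepsilon^{-8/3})$. For smooth convex losses, the same oracle gives the optimal count $\Theta(\varepsilon^{-2/3})$ for $\varepsilon$-minimization.

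## 1 Introduction

We study the robust learning problem
$$
\min_{x\in X}F(x),\qquad F(x)=\max_{\mu\in\mathcal B}\mathbb E[\mu\,\ell(x,D)],\tag{1}
$$
where $\ell$ is a loss, the data $D$ have law $\mathbb P$, and $X\subset\mathbb R^n$. The ambiguity set $\mathcal B$ is a nonempty closed convex subset of
$$
\mathcal A=\{1+\xi-\mathbb E[\xi]:\ 0\le\xi\le\varkappa\}\subset\mathcal L_2(\mathbb P),\qquad\varkappa\in(0,1].
$$
The main case is $\mathcal B=\mathcal A$, which gives the mean–semideviation risk
$$
F(x)=h(x)+\varkappa\,\mathbb E\big[(\ell(x,D)-h(x))_+\big],\qquad h(x)=\mathbb E[\ell(x,D)].\tag{2}
$$
Zhu, Gürbüzbalaban and Ruszczyński (2023) minimize (2) by a stochastic compositional subgradient (SCS) method. It moves along estimates of the subgradient
$$
g=\nabla h(x)+\varkappa\,\mathbb E\big[\mathbf 1\{\ell(x,D)\ge h(x)\}\,(\nabla\ell(x,D)-\nabla h(x))\big].\tag{3}
$$
They obtain the same sample complexity exponent for smooth losses and for weakly convex losses. A tempting explanation is that $F$ is non-smooth and weakly convex in both cases, so the smoothness of the loss is lost once the vector (3) is formed.

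We test this explanation by removing the sampling noise. *If a method receives $F(x)$ and $g$ exactly, and nothing about individual data points, does a smooth loss reduce the number of evaluations it needs?* With large batches, this number counts the sequential gradient computations.

**Contributions.** We call this information the *hard oracle*. We also consider a *soft oracle*, in which the threshold $h(x)$ in (3) receives a small uniform random shift for each data point. The table lists dimension-free bounds. Accuracy is measured by the gradient norm of the Moreau envelope in the first three rows, and by the objective gap in the last two, which assume $\varkappa<1$.

| Loss | Oracle | Best earlier bound known to us | This paper |
|---|---|---|---|
| weakly convex | either | $\Theta(\varepsilon^{-4})$ | |
| smooth | hard | $\mathcal O(\varepsilon^{-4})$ | $\mathcal O(\varepsilon^{-3})$ |
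| smooth | soft | $\tilde{\mathcal O}(\varepsilon^{-3})$ | $\mathcal O(\varepsilon^{-8/3})$ |
| smooth, convex | hard | $\mathcal O(\varepsilon^{-2})$ | $\mathcal O(\varepsilon^{-1})$ |
| smooth, convex | soft | $\mathcal O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-2/3})$ |

The reason for the gain is that the kinks of $F$ are controlled by the matrix $\mathbb E[\nabla\ell\,\nabla\ell^T]$. This matrix has bounded trace and, for a smooth loss, varies slowly. Section 2 gives a method that exploits such a matrix without observing it. Section 3 derives the non-convex rates. Section 4 shows that the exponent $3$ is optimal over all problems (1). Section 5 treats convex losses.

The lower bound of Section 4 uses a proper subset of $\mathcal A$. We do not determine the optimal non-convex exponents for $\mathcal B=\mathcal A$.

**Related Work.** The subgradient method needs $\mathcal O(\varepsilon^{-4})$ steps on weakly convex functions (Davis and Drusvyatskiy, 2019), including smooth minimax problems with an exact maximization oracle (Jin et al., 2020). Li and Pan (2026) prove that, for small $\varepsilon$, every first-order method needs $\Omega(\rho G^2\Delta\varepsilon^{-4})$ exact queries on $\rho$-weakly convex, $G$-Lipschitz functions with initial gap $\Delta$. A loss that does not depend on $D$ turns their result into the first row of the table.

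*Smooth losses.* The rate $\tilde{\mathcal O}(\varepsilon^{-3})$ is known for methods that can smooth the maximum or choose the dual variable (Drusvyatskiy and Paquette, 2019; Lin et al., 2020). It is optimal for general smooth non-convex–concave problems (Pan et al., 2026; Wu et al., 2026). The hard oracle permits neither operation.

*Convex losses.* Smoothing and acceleration give $\mathcal O(\varepsilon^{-1})$ iterations (Nesterov, 2005; Levy et al., 2020). The closest results to ours exploit spectral decay. Liu et al. (2023) do so for quadratics and functions with Lipschitz Hessians. Karmarkar et al. (2025) solve Euclidean composite bilinear games with $\mathcal O(\|A\|_F^{2/3}\varepsilon^{-2/3})$ matrix–vector products. The exponent $2/3$ is thus known for that stronger oracle, and suggests $8/3$ for non-convex problems. In problem (1), that oracle would expose individual losses on a fixed data set and allow arbitrary weights on them. Our oracles return one aggregated gradient and can be simulated with fresh data at every call.

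*Techniques.* Lemma 2 adapts the volume argument for inscribed ellipsoids (Tarasov et al., 1988). Its objective and constraints resemble those of confidence-weighted learning (Crammer et al., 2008). We also use linear coupling (Allen-Zhu and Orecchia, 2017), inexact models (Devolder et al., 2014), and space dilation (Shor, 1985). Charging failed smoothness tests to a spectral budget is an idea of Karmarkar et al. (2025). Our lower bounds build on Nemirovski and Yudin (1983) and Carmon et al. (2020).

**Notation and Preliminaries.** For $M\succeq0$ we write $\|d\|_M=(d^TMd)^{1/2}$. Let $\varphi$ equal $F$ on $X$ and $+\infty$ elsewhere. Under the assumptions below, $\varphi$ is $2\delta$-weakly convex. Its Moreau envelope satisfies
$$
\nabla\varphi_{1/(4\delta)}(x)=4\delta(x-\hat x)\in\partial\varphi(\hat x),\qquad \hat x=\operatorname*{argmin}_z\{\varphi(z)+2\delta\|z-x\|^2\}
$$
(Davis and Drusvyatskiy, 2019). We call $x$ *$\varepsilon$-stationary* if this gradient has norm at most $\varepsilon$. Zhu et al. bound the squared norm, so their sample complexity reads $\mathcal O(\varepsilon^{-6})$ in our convention. All $\mu,\mu'\in\mathcal A$ satisfy $1-\varkappa\le\mu\le2$ and $\mathbb E[(\mu-\mu')^2]\le\varkappa^2$.

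## 2 An Accelerated Inscribed Ellipsoid Method

**Assumption 1.** The set $X$ is closed and convex, and the initial point $x^0\in X$ satisfies $F(x^0)-\inf_XF\le\Delta$.

**Assumption 2.** The loss is square-integrable in $D$ and continuously differentiable in $x$ near $X$. For $x,y\in X$,
$$
\|\nabla\ell(x,D)\|\le\tilde L(D),\qquad\|\nabla\ell(x,D)-\nabla\ell(y,D)\|\le\tilde\delta(D)\|x-y\|,
$$
where $\mathbb E[\tilde L^2]\le L^2$ and $\mathbb E[\tilde\delta^2]\le\delta^2$ for known $L,\delta>0$.

The *hard oracle* returns $F(x)$ and $g=\mathbb E[\mu\nabla\ell(x,D)]$ for some maximizer $\mu$ in (1).

The *soft oracle* is defined for $\mathcal B=\mathcal A$. Given $\eta>0$, put
$$
H_\eta(t)=\max_{0\le\xi\le1}\Big(\xi t-\frac\eta2\xi^2\Big),\qquad F^\eta(x)=h(x)+\varkappa\,\mathbb E\big[H_\eta(\ell(x,D)-h(x))\big].
$$
The oracle returns $F^\eta(x)$ and the vector $g^\eta$ obtained from (3) by replacing the indicator with $H'_\eta(\ell-h)=\min\{1,(\ell-h)_+/\eta\}$. This weight is the average of the indicator over thresholds in $[h,h+\eta]$. Note that $0\le F-F^\eta\le\varkappa\eta/2$.

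Define $C(x)=\mathbb E[\nabla\ell(x,D)\nabla\ell(x,D)^T]$. Then $\operatorname{tr}C(x)\le L^2$ and
$$
\|d\|_{C(x)}^2\le2\|d\|_{C(y)}^2+2\|d\|^2\,\mathbb E\|\nabla\ell(x,D)-\nabla\ell(y,D)\|^2.\tag{4}
$$

**Lemma 1.** *Under Assumptions 1 and 2, for $x,x+d\in X$,*
$$
\begin{aligned}
-\delta\|d\|^2&\le F(x+d)-F(x)-\langle g,d\rangle\le\delta\|d\|^2+\varkappa\|d\|_{C(x)},\\
-\delta\|d\|^2&\le F^\eta(x+d)-F^\eta(x)-\langle g^\eta,d\rangle\le\delta\|d\|^2+\frac{\varkappa}{2\eta}\|d\|^2_{C(x)}.
\end{aligned}
$$

**Proof.** Put $Z=\ell(x,\cdot)$ and $Y=\langle\nabla\ell(x,\cdot),d\rangle$, so that $\mathbb E[Y^2]=\|d\|_{C(x)}^2$. Both $F$ and $F^\eta$ are maxima of expressions $\mathbb E[\mu\ell]-\text{const}$ with $\mu\in\mathcal A$. Since $0\le\mu\le2$, replacing $\ell(x+d,\cdot)$ by $Z+Y$ changes each expression by at most $\delta\|d\|^2$. The lower bounds follow by keeping the expression that is maximal at $x$.

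If $\mu$ is the maximizer used by the hard oracle, then every $\mu'\in\mathcal B$ satisfies
$$
\mathbb E[\mu'(Z+Y)]\le F(x)+\mathbb E[\mu Y]+\mathbb E[(\mu'-\mu)Y].
$$
The Cauchy–Schwarz inequality gives the first upper bound. The second holds because $H_\eta'$ is $\eta^{-1}$-Lipschitz and $\operatorname{Var}[Y]\le\mathbb E[Y^2]$. ∎

We now describe a procedure for a general convex function $q$ on a closed convex set $V$. Its inputs are a point $y^0\in V$, numbers $\gamma,R>0$, and an integer $T\ge1$. Set
$$
\nu=\frac\gamma T,\qquad\lambda=\frac{2\gamma T^2}{R^2},\qquad s=\frac{R^2}{10T}.
$$
The procedure keeps a list of cuts $(c_i,w_i)$ and uses the auxiliary problem
$$
\begin{aligned}
\min_{w\in V,\ \Sigma\succ0}\quad&\Phi(w,\Sigma)=\frac{\|w-y^0\|^2+\operatorname{tr}\Sigma}{s}-n-\log\det\frac\Sigma s\\
\text{s.t.}\quad&\langle c_i,w-w_i\rangle\ge\|c_i\|_\Sigma\quad\text{for all }i.
\end{aligned}\tag{5}
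$$
The constraints place the ellipsoid with center $w$ and shape $\Sigma$ inside all cuts. Only its center must lie in $V$. The problem is convex in $(w,\Sigma^{1/2})$. The function $\Phi$ is nonnegative and has compact sublevel sets, so the minimum is attained whenever (5) is feasible.

**Algorithm 1.** Start with $y=y^0$, a value estimate $\tilde q(y^0)$, the metric $W=I$, and no cuts. Repeat at most $120T$ times:

1. Solve (5) for $(w,\Sigma)$. Stop if it is infeasible.
2. At $x=y+(w-y)/T$, obtain an affine model $l$ of $q$. Compute
$$y^+=\operatorname*{argmin}_{z\in V}\Big\{l(z)+\frac\lambda2\|z-x\|_W^2\Big\},\qquad d=y^+-x,$$
and obtain a value estimate $\tilde q(y^+)$.
3. Perform the first applicable step.
   - *Dilation.* If $\tilde q(y^+)>l(y^+)+\nu+\frac\lambda2\|d\|_W^2$, replace $W$ by $W+Wdd^TW/\|d\|_W^2$.
   - *Descent.* If $\tilde q(y^+)\le\tilde q(y)-\nu$, replace $y$ and its estimate by $y^+$ and $\tilde q(y^+)$. Stop after the $T$-th descent.
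   - *Cut.* Stop if $d=0$. Otherwise add the cut $(Wd/\|d\|_W,\ w)$.

Output $y$ and $\tilde q(y)$.

**Assumption 3.** Every value estimate satisfies $q-\nu\le\tilde q\le q$. There are fixed $\beta\ge0$ and $M\succeq0$ such that every model in Step 2 satisfies
$$
0\le q(z)-l(z)\le\nu+\tfrac12\big(\beta\|z-x\|^2+\|z-x\|_M^2\big),\qquad z\in V.
$$
The matrix $M$ is not known to the algorithm.

We first show that each cut raises the value of (5) by a constant that does not depend on $n$.

**Lemma 2.** *Let $(w,\Sigma)$ solve (5), and add a cut $(c,w)$ with $c\ne0$. Every feasible point $(w',\Sigma')$ of the new problem satisfies $\Phi(w',\Sigma')\ge\Phi(w,\Sigma)+1/5$.*

**Proof.** Write $\Sigma=UU^T$ and $\Sigma'=U\Lambda^2U^T$ with $\Lambda$ positive and diagonal. Put $\bar w=(w+w')/2$, $b=(w'-w)/2$, and
$$
\Sigma_0=U\Lambda U^T,\qquad\Sigma_1=U\Big(\frac{I+\Lambda}2\Big)^2U^T,\qquad\Sigma_2=\Sigma_0+bb^T.
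$$
For an old cut, let $r=\langle c_i,\bar w-w_i\rangle$ and $t=\langle c_i,b\rangle$. Then $r-t\ge\|c_i\|_\Sigma$ and $r+t\ge\|c_i\|_{\Sigma'}$. Adding these inequalities gives $r\ge\|c_i\|_{\Sigma_1}$. Multiplying them and using Cauchy–Schwarz gives $r^2\ge t^2+\|c_i\|^2_{\Sigma_0}=\|c_i\|^2_{\Sigma_2}$. Hence $(\bar w,\Sigma_1)$ and $(\bar w,\Sigma_2)$ are feasible for the old problem.

We have $\Sigma_0,\Sigma_1\preceq(\Sigma+\Sigma')/2$ and $(\det\Sigma_0)^2=\det\Sigma\det\Sigma'$. Moreover, $\|\bar w-y^0\|^2+\|b\|^2$ is the average of $\|w-y^0\|^2$ and $\|w'-y^0\|^2$. Therefore
$$
\Phi(w,\Sigma)\le\Phi(\bar w,\Sigma_j)\le\frac{\Phi(w,\Sigma)+\Phi(w',\Sigma')}2-\log\frac{\det\Sigma_j}{\det\Sigma_0},\qquad j=1,2.
$$
If some $\Lambda_{ii}\le1/2$, then $\det\Sigma_1/\det\Sigma_0=\prod_i(1+\Lambda_{ii})^2/(4\Lambda_{ii})\ge9/8$. Otherwise $\Sigma'\succeq\Sigma_0/2$, and the new cut gives $4\langle c,b\rangle^2\ge\|c\|_{\Sigma_0}^2/2$. Then $\det\Sigma_2/\det\Sigma_0=1+b^T\Sigma_0^{-1}b\ge9/8$. In both cases the increase is at least $2\log(9/8)>1/5$. ∎

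**Theorem 3.** *Suppose Assumption 3 holds with*
$$
\beta\le\frac{\gamma T^2}{R^2},\qquad\operatorname{tr}M\le\frac{\gamma T^3}{R^2}.\tag{6}
$$
*Then, for every $x^*\in V$ with $\|x^*-y^0\|\le R$, the output of Algorithm 1 satisfies*
$$
\tilde q(y)\le\max\{\tilde q(y^0)-\gamma,\ q(x^*)+4\gamma\}.
$$

**Proof.** Suppose the conclusion fails. Then there are fewer than $T$ descents, and $\tilde q(y)>q(x^*)+4\gamma$ throughout the run.

At a dilation, Assumption 3 gives $\beta\|d\|^2+\|d\|_M^2>\lambda\|d\|_W^2$. Since $W\succeq I$ and $\beta\le\lambda/2$, we obtain $\|d\|_M^2>\frac\lambda2\|d\|_W^2$. The update doubles $\det W$ and subtracts $dd^T/(2\|d\|_W^2)$ from $W^{-1}$. It thus lowers $\operatorname{tr}(MW^{-1})$ by more than $\lambda/4$. Hence there are at most $4\operatorname{tr}M/\lambda\le2T$ dilations, and $\log\det W\le2T\log2$.

At a cut step, the optimality of $y^+$ and the failure of the two preceding tests give, for all $z\in V$,
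$$
\begin{aligned}
q(z)\ge l(z)&\ge l(y^+)+\lambda\|d\|_W^2-\lambda\langle Wd,z-x\rangle\\
&\ge\tilde q(y)-2\nu+\frac\lambda2\|d\|_W^2-\lambda\langle Wd,z-x\rangle.
\end{aligned}
$$
Take $z=y+(x^*-y)/T$. Then $z-x=(x^*-w)/T$, and convexity gives $q(z)\le\tilde q(y)+\nu-4\gamma/T=\tilde q(y)-3\nu$. Consequently,
$$
\frac\lambda T\langle Wd,x^*-w\rangle\ge\nu+\frac\lambda2\|d\|_W^2\ge\sqrt{2\lambda\nu}\,\|d\|_W.
$$
The first inequality shows that $d\ne0$. Because $W$ only increases, every cut satisfies, at all later times,
$$
\langle c_i,x^*-w_i\rangle\ge\frac R{\sqrt T},\qquad\|c_i\|_{W^{-1}}\le1.\tag{7}
$$

After $K$ cuts, put $\Sigma^*=s\big(W+\frac1{10}\sum_ic_ic_i^T\big)^{-1}$. Then $\Sigma^*\preceq sI$ and $\|c_i\|_{\Sigma^*}^2\le10s=R^2/T$. By (7), the pair $(x^*,\Sigma^*)$ is feasible in (5). Lemma 2 now yields
$$
\frac K5\le\Phi(x^*,\Sigma^*)\le10T+\log\det\Big(W+\frac1{10}\sum_ic_ic_i^T\Big)\le10T+2T\log2+\frac K{10}.
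$$
Thus $K\le114T$. No stopping rule is ever triggered, yet there are at most $117T$ iterations. This is a contradiction. ∎

**Remark 4.** Condition (6) holds for some $T=\mathcal O\big(1+(\beta R^2/\gamma)^{1/2}+(R^2\operatorname{tr}M/\gamma)^{1/3}\big)$. Curvature dominated by an unknown matrix therefore costs the cube root of its trace. A run makes at most $241T$ oracle calls. The auxiliary convex problems use no oracle calls, and we do not count their arithmetic cost.

## 3 Convergence rate for smooth non-convex losses

We apply Algorithm 1 in small balls, on which $C(\cdot)$ is nearly constant. Set $R=\varepsilon/(12\delta)$ and $\gamma=\delta R^2$. The remaining parameters depend on the oracle:
$$
\begin{array}{lll}
\text{hard:}&\tilde F=F,&T=4+\lceil24\varkappa L/\varepsilon\rceil;\\
\text{soft:}&\tilde F=F^{\eta},\ \ \eta=\gamma/\varkappa,\quad&T=4+\lceil(24\varkappa L/\varepsilon)^{2/3}\rceil.
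\end{array}
$$

**Algorithm 2.** Start with $\bar x=x^0$ and repeat:

1. Run Algorithm 1 with $y^0=\bar x$, $V=\{z\in X:\|z-\bar x\|\le R\}$, and $q(z)=\tilde F(z)+\delta\|z-\bar x\|^2$. From an oracle answer $(v,g)$ at a point $x$, form
$$l(z)=v+\delta\|x-\bar x\|^2-\frac\nu4+\langle g+2\delta(x-\bar x),z-x\rangle,\qquad\tilde q(x)=l(x).$$
2. If $\tilde q(y)\le\tilde q(\bar x)-\gamma$, set $\bar x=y$. Otherwise output $\bar x$.

To cover sampling errors, we call an answer $(v,g)$ *accurate* if it satisfies the inequalities of Lemma 1 up to an additive $\nu/4$ whenever $x+d\in V$. Here $v$ takes the place of $\tilde F(x)$. Exact answers are accurate.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and all answers are accurate. Then Algorithm 2 returns an $\varepsilon$-stationary point. The number of calls is*
$$
\mathcal O\Big(\Big(1+\frac{\delta\Delta}{\varepsilon^2}\Big)\Big(1+\frac{\varkappa L}\varepsilon\Big)\Big)
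$$
*with the hard oracle, and*
$$
\mathcal O\Big(\Big(1+\frac{\delta\Delta}{\varepsilon^2}\Big)\Big(1+\Big(\frac{\varkappa L}\varepsilon\Big)^{2/3}\Big)\Big)
$$
*with the soft oracle. The constants are absolute.*

**Proof.** The lower bounds of Lemma 1 show that $q$ is convex. For $x,z\in V$ and $d=z-x$, an accurate answer gives
$$
0\le q(z)-l(z)\le\frac\nu2+2\delta\|d\|^2+\begin{cases}\varkappa\|d\|_{C(x)}&\text{(hard)},\\ \varkappa^2\|d\|_{C(x)}^2/(2\gamma)&\text{(soft)}.\end{cases}
$$
By (4), $\|d\|^2_{C(x)}\le2\|d\|^2_{C(\bar x)}+2\delta\gamma\|d\|^2$. Also $\varkappa\|d\|_{C(x)}\le\nu/2+\varkappa^2\|d\|_{C(x)}^2/(2\nu)$. Assumption 3 therefore holds with
$$
\begin{array}{lll}
\text{hard:}&\beta=(4+2T)\delta,\quad&M=2\varkappa^2T\,C(\bar x)/\gamma;\\
\text{soft:}&\beta=6\delta,&M=2\varkappa^2C(\bar x)/\gamma.
\end{array}
$$
Since $\gamma/R^2=\delta$ and $\operatorname{tr}C(\bar x)\le L^2$, our choices of $T$ imply (6).

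Each move of $\bar x$ lowers $\tilde F$ by at least $\gamma-\nu\ge3\gamma/4$, and $0\le F-\tilde F\le\gamma/2$. Hence there are at most $2+192\delta\Delta/\varepsilon^2$ runs of Algorithm 1, each with at most $241T$ calls.

At termination, Theorem 3 gives $\tilde q(\bar x)-\gamma<\tilde q(y)\le q(z)+4\gamma$ for every $z\in V$. The convex function $q_0=F+\delta\|\cdot-\bar x\|^2$ thus satisfies
$$
q_0(\bar x)\le\min_Vq_0+5\gamma+\nu+\gamma/2\le\min_Vq_0+6\delta R^2.
$$
Let $\hat x$ be the proximal point of $\bar x$, and let $r=\|\hat x-\bar x\|$. It minimizes the $2\delta$-strongly convex function $q_0+\delta\|\cdot-\bar x\|^2$ over $X$, so $q_0(\bar x)-q_0(\hat x)\ge2\delta r^2$. If $r>R$, moving a distance $R$ from $\bar x$ toward $\hat x$ lowers $q_0$ by at least $2\delta rR$. Thus $r\le3R$ in all cases, and $\|\nabla\varphi_{1/(4\delta)}(\bar x)\|=4\delta r\le\varepsilon$. ∎

**Remark 6 (fresh mini-batches).** Let $\mathcal B=\mathcal A$ and $\operatorname{Var}[\ell(x,D)]\le\sigma^2$. Write $H=H_\eta$ in the soft case. In the hard case, write $H(t)=t_+$ and $H'(t)=\mathbf 1\{t\ge0\}$. Estimate $h(x)$ by a batch mean $u$. On a second batch of independent pairs, put $\xi=H'(\ell(x,D_1)-u)$ and average
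$$
\ell(x,D_1)+\varkappa H(\ell(x,D_1)-u),\qquad\varkappa\xi\nabla\ell(x,D_1)+(1-\varkappa\xi)\nabla\ell(x,D_2).
$$
In the hard case, the second expression is the SCS direction.

Given $u$, these averages are unbiased for the oracle answer of the function $h+\varkappa\mathbb E[H(\ell-h-c)]$, with the constant $c=u-h(x)$. This function is within $|c|$ of $\tilde F$, and the proof of Lemma 1 applies to it unchanged. Let $Q$ be the call bound of Theorem 5. By Chebyshev's inequality and a union bound, batches of size $\mathcal O(1+Q(\sigma^2+L^2R^2)/(p\nu^2))$ make all answers accurate with probability $1-p$. The batch size does not depend on $n$. The gain is in sequential gradient computations; the total sample count is not improved.

## 4 A lower bound for the hard oracle

The hard-oracle method of Theorem 5 does not need to know $\mathcal B$. We show that it is nearly optimal among deterministic methods with this property.

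**Theorem 7.** *There is $c>0$, depending only on $\varkappa$, with the following property. Let $\delta\Delta\le L^2$ and $\varepsilon\le c\sqrt{\delta\Delta}$. For every deterministic method that accesses $\ell$ and $\mathcal B$ only through the hard oracle, there are a problem (1) satisfying Assumptions 1 and 2, and a rule for choosing maximizers, on which finding an $\varepsilon$-stationary point takes at least*
$$
\frac{c\,\delta\Delta L}{\varepsilon^3\sqrt{\log(L/\varepsilon)}}
$$
*calls.*

**Proof.** We build $N$ stages that take $k$ calls each, where $N,k\ge2$. The steep kinks of all stages share one space of dimension $m=2k+\lceil54k\log(Nk)\rceil$. This sharing keeps the gradients of the loss small.

*Step 1: the function.* Let $X=\mathbb R^{N(k+1)+1}\times\{z\in\mathbb R^m:\|z\|\le1\}$, with points $(x,z)$ and initial point $0$. For orthonormal vectors $u_1,\dots,u_N$, put $a_j=\langle u_j,x\rangle$ and $a_0=1$. For each $j\le N$, let $v_{j,1},\dots,v_{j,k}\in\mathbb R^m$ be orthonormal, and put $z_j=-k^{-1/2}\sum_iv_{j,i}$. Step 3 will ensure that
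$$
3\sqrt k\,\langle v_{j,i},z_{j'}\rangle\le1\qquad\text{whenever }j\ne j'.\tag{8}
$$
Fix a nondecreasing function $\theta$ with Lipschitz derivative such that $\theta=0$ on $(-\infty,\frac14]$, $\theta=1$ on $[\frac34,\infty)$, and $\theta'\ge1$ on $[0.4,0.6]$. Let $\psi(t)=\theta(t+\frac12)$. Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=\min\{1,\operatorname{dist}(t,\{0\}\cup[1,\infty))\}$. Set
$$
G=-\sum_{j=1}^N\big[5\theta(a_j)+\chi(a_j)+\theta(a_j)\psi(a_{j-1})\big],\qquad\omega_j=5\theta(a_{j-1})-5\theta(a_j).
$$
Let $F$ be $G$ plus the maximum of the pieces
$$
p_0=2,\qquad p_{j,i}=\omega_j+3\sqrt k\,\langle v_{j,i},z\rangle\quad(i\le k),\qquad p_{j,k+1}=\omega_j-1-\psi(a_j).
$$
We call $p_{j,k+1}$ the exit of stage $j$. The oracle uses the first maximal piece, with $p_0$ first and the others in lexicographic order.

*Step 2: if $a_N\le1/2$, every element of $\partial\varphi$ has norm greater than $1/10$.* Suppose some element has norm at most $1/10$. It is a convex combination of gradients of active functions $G+p$, plus a normal vector to the ball at $z$. With the convention $a_{N+1}=0$, every piece satisfies
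$$
\frac{\partial(G+p)}{\partial a_j}\le-\chi'(a_j)-\theta(a_{j+1})\psi'(a_j),
$$
and the exit of stage $j$ contributes a further $-\psi'(a_j)$.

The first term forces each $a_j$ to be *low* ($|a_j|\le0.1$) or *high* ($a_j\ge0.9$). The second term excludes a low coordinate followed by a high one. Since $a_0$ is high and $a_N$ is low, there is exactly one $j$ with $a_{j-1}$ high and $a_j$ low. Then $\omega_j=5$, and all other $\omega_{j'}$ vanish.

The exit of stage $j$ is at least $3$, so $p_0$ and the other exits are inactive. For an active piece that is not an exit, the linear term $3\sqrt k\langle v,z\rangle$ is at least $-2$ in stage $j$ and at least $3$ in any other stage. At $z_j$, this term equals $-3$ in stage $j$, and is at most $1$ elsewhere by (8). Every such piece therefore has derivative at most $-1$ along $z_j-z$.

This direction is feasible and has length at most $2$, so these pieces carry total weight at most $1/5$. The exit of stage $j$ then has weight at least $4/5$. The component along $u_j$ is thus at most $-\frac45\psi'(a_j)\le-\frac45$, a contradiction.

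*Step 3: hiding $u_N$ for $Nk$ calls.* Divide the calls into $N$ phases of length $k$. At call $i$ of phase $j$, draw $v_{j,i}$ uniformly from the unit vectors orthogonal to $v_{j,1},\dots,v_{j,i-1}$ and to the $z$-parts of the first $i$ queries of the phase. Answer as if $a_j=\dots=a_N=0$, using only the pieces up to $p_{j,i}$. The derivatives with respect to these coordinates vanish, so the answer does not involve $u_j,\dots,u_N$. After phase $j$, choose $u_j$ orthogonal to the earlier $u$'s and to the $x$-parts of all queries so far. Choose $u_N$ orthogonal to the $x$-part of the output as well.

We require (8), and also $3\sqrt k\langle v_{j,i},z\rangle\le1$ for every $z$ queried before phase $j$. For any vector $z$ in the unit ball that is determined by the past, the uniform distribution on a sphere gives
$$
\mathbb E\big[e^{t\langle v_{j,i},z\rangle}\mid\text{past}\big]\le e^{t^2/(2(m-2k))}.
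$$
For $j'>j$, applying this estimate successively to the $k$ summands of $z_{j'}$ gives the same moment bound for $\langle v_{j,i},z_{j'}\rangle$. Each required inequality thus fails with probability at most $e^{-(m-2k)/(18k)}\le(Nk)^{-3}$. There are at most $2(Nk)^2$ of them, so some outcome satisfies them all. Fix that outcome.

All answers then agree with the completed function. The omitted pieces of the current stage do not exceed $p_{j,i}$, and those of later stages are at most $1<p_0$. The output has $a_N=0$.

*Step 4: representation as (1).* Let $D$ consist of a standard Gaussian vector $\zeta\in\mathbb R^m$ and random signs $r_0,r_j,r_j'$, all independent. Define
$$
\ell=G+\frac{30}\varkappa\Big(r_0+\sum_{j=1}^N\big[r_j\theta(a_j)+r_j'\psi(a_j)\big]+3\sqrt k\,\langle\zeta,z\rangle\Big).
$$
Each piece has the form $p=b_0+\sum_j[b_j\theta(a_j)+b_j'\psi(a_j)]+3\sqrt k\langle v,z\rangle$. Here $v$ is zero or a unit vector, and the absolute values of the coefficients $b$ sum to at most $12$. Assign to this piece the density
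$$
\mu=1+\frac\varkappa{30}\Big(b_0r_0+\sum_j[b_jr_j+b_j'r_j']+\sqrt{\pi/2}\,\operatorname{sign}\langle\zeta,v\rangle\Big),\qquad\operatorname{sign}0=0.
$$
Then $\mathbb E[\mu]=1$ and $|\mu-1|\le\varkappa/2$, so $\mu\in\mathcal A$. Moreover, $\mathbb E[\mu\ell]=G+p$. Take $\mathcal B$ to be the convex hull of these densities.

*Step 5: scaling.* Each coordinate $a_j$ occurs in boundedly many terms of $\ell$. Hence, for some $K=K(\varkappa)\ge1$, every $\ell(\cdot,D)$ is $K$-smooth and $\mathbb E[\tilde L^2]\le K^2(N+k^2\log(Nk))$. Also $F(0)-\inf F\le10N$. By Step 2, the output satisfies $\|\nabla\varphi_{1/(4K)}\|>1/10$. Otherwise its proximal point would have $a_N\le1/2$ and a subgradient of norm at most $1/10$.

Put $\tau=10K\varepsilon/\delta$. Replace $X$ by $\tau X$ and $\ell$ by $(\delta\tau^2/K)\ell(\cdot/\tau,D)$. The loss becomes $\delta$-smooth and all gradients are multiplied by $10\varepsilon$, so the output is not $\varepsilon$-stationary. Assumptions 1 and 2 hold if
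$$
1000K\varepsilon^2N\le\delta\Delta,\qquad100K^2\varepsilon^2\big(N+k^2\log(Nk)\big)\le L^2.
$$
Since $\delta\Delta\le L^2$, we may take $N=\lfloor c'\delta\Delta/\varepsilon^2\rfloor$ and $k=\lfloor c'(L/\varepsilon)/\sqrt{\log(L/\varepsilon)}\rfloor$ with a small $c'=c'(\varkappa)$. Both are at least $2$ when $c$ is small enough. ∎

## 5 Convergence rate for smooth convex losses

In the convex case, we use the fact that the densities in $\mathcal A$ are bounded below. It keeps $C(\cdot)$ close to one matrix on a whole sublevel set, so no restriction to small balls is needed.

**Theorem 8.** *Suppose Assumptions 1 and 2 hold, $X$ has diameter at most $R$, $\varkappa<1$, and every $\ell(\cdot,D)$ is convex and $\delta$-smooth on $\mathbb R^n$. Let $\varepsilon\le LR$ and $\delta'=\delta/(1-\varkappa)$. A point with $F(y)-\min_XF\le\varepsilon$ can be found with*
$$
\mathcal O\Big(\frac{\varkappa LR}\varepsilon+\frac{\delta'R^2}\varepsilon+\log\frac{2LR}\varepsilon\Big)
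$$
*hard calls, or with*
$$
\mathcal O\Big(\Big(\frac{\varkappa LR}\varepsilon\Big)^{2/3}+\Big(\frac{\delta'R^2}\varepsilon\Big)^{1/2}+\log\frac{2LR}\varepsilon\Big)
$$
*soft calls.*

**Proof.** Let $(x^*,\mu^*)$ be a saddle point of (1), which exists because $X$ is compact and $\mathcal B$ is weakly compact. Write $F^*=F(x^*)$. We show how to halve a known bound $F(y^0)-F^*\le10\gamma$.

Run Algorithm 1 six times in succession on $V=X$, with exact values and tangent models. Use $q=F$ in the hard case and $q=F^{\gamma/\varkappa}$ in the soft case. Take, respectively,
$$
T=\Big\lceil\frac{46\delta'R^2}\gamma+\frac{\varkappa LR}\gamma\Big\rceil,\qquad T=\Big\lceil\Big(\frac{90\delta'R^2}\gamma\Big)^{1/2}+\Big(\frac{2\varkappa LR}\gamma\Big)^{2/3}\Big\rceil.
$$
The value $q(y)$ never increases, so every current point satisfies $F(y)-F^*\le10.5\gamma$. Convexity and smoothness give
$$
\ell(y,D)-\ell(x^*,D)\ge\langle\nabla\ell(x^*,D),y-x^*\rangle+\frac1{2\delta}\|\nabla\ell(y,D)-\nabla\ell(x^*,D)\|^2.
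$$
Multiply by $\mu^*\ge1-\varkappa$ and take expectations. The linear term is nonnegative by the optimality of $x^*$. Hence $\mathbb E\|\nabla\ell(y,D)-\nabla\ell(x^*,D)\|^2\le21\delta'\gamma$.

The model points satisfy $\|x-y\|^2\le R^2/T^2\le\gamma/\delta$, so $\mathbb E\|\nabla\ell(x,D)-\nabla\ell(x^*,D)\|^2\le44\delta'\gamma$. By (4),
$$
\|d\|_{C(x)}^2\le2\|d\|^2_{C(x^*)}+88\delta'\gamma\|d\|^2.
$$
The function $q$ is convex. Lemma 1 and the inequality $\varkappa t\le\nu+\varkappa^2t^2/(4\nu)$ now give Assumption 3 with
$$
\begin{array}{lll}
\text{hard:}&\beta=46\delta'T,\quad&M=\varkappa^2T\,C(x^*)/\gamma;\\
\text{soft:}&\beta=90\delta',&M=2\varkappa^2C(x^*)/\gamma.
\end{array}
$$
Condition (6) holds in both cases. By Theorem 3, six runs yield $q(y)\le F^*+4\gamma$, and thus $F(y)-F^*\le5\gamma$.

The initial gap is at most $2LR$. Summing the costs of the successive halvings proves the result. ∎

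The soft exponent cannot be improved by any other weighting of the gradients according to their losses.

**Theorem 9.** *Let $\mathcal B=\mathcal A$. Suppose a call at $x$ returns the law of $\ell(x,D)$ and $\mathbb E[f(\ell(x,D))\nabla\ell(x,D)]$ for all bounded measurable $f$. For every deterministic method that makes fewer than $k$ calls, there is an affine loss satisfying Assumption 2, on a ball of diameter $R$, for which the output has objective gap at least $\varkappa LR/(8k^{3/2})$.*

**Proof.** Let $X\subset\mathbb R^{2k}$ be the centered ball of radius $R/2$. For orthonormal $u_1,\dots,u_k$, put $a_j=\langle u_j,x\rangle$, $a_0=R/(2\sqrt k)$, and $e(x)=(a_j-a_{j-1})_{j=1}^k$. Take
$$
\ell(x,D)=\frac L{\sqrt{2k}}\langle D,e(x)\rangle,\qquad D\sim\mathcal N(0,I_k).
$$
Then $\mathbb E\|\nabla\ell\|^2\le L^2$, $F(x)=\varkappa L\|e(x)\|/(2\sqrt{\pi k})$, and $\min_XF=0$.

The conditional mean of $D$ given $\langle D,e\rangle$ is a multiple of $e$. Every answer is therefore determined by $\|e(x)\|^2$ and its gradient. Choose $u_j$ orthogonal to the earlier $u$'s and to the first $j$ queries, counting the output as query $k$. The $j$-th answer involves only $u_1,\dots,u_j$, so these choices are consistent.

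At the output $a_k=0$, and the entries of $e$ sum to $-R/(2\sqrt k)$. Thus $\|e\|\ge R/(2k)$, which gives the bound. ∎

## 6 Conclusion

Smoothness of the loss remains useful after the losses have been aggregated into a non-smooth risk. With subgradients of the risk alone, it lowers the stationarity exponent from $4$ to $3$, and $3$ is optimal for deterministic methods over ambiguity sets contained in $\mathcal A$. For the mean–semideviation risk, a randomized threshold lowers the exponent to $8/3$ and attains the optimal exponent $2/3$ for smooth convex losses. It remains open whether the non-convex exponents can be improved for the full set $\mathcal A$.
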